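# The Price of Positivity in Estimating the Ensemble Quantum Fisher Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural gradient methods for quantum data call for a metric estimate that is both unbiased and positive semidefinite. When the circuit generators commute, two samples provide one. In general, a multiple of the identity, called the ridge, must be added. For $c\ge3$ parameters and $N\ge2$ samples, we show that the least ridge achievable by arbitrary collective measurements is $\Theta(\min\{c/\sqrt N,\,c^2/N\})$ in the worst case over generators. The lower bound holds for pure product inputs and tolerates any constant multiplicative bias. For exactly unbiased estimators restricted to the pairwise measurements of Sohail, Heidari and Pradhan, the least worst-case ridge is $(c-1)/2$ for every fixed $N\ge4$, so additional samples do not help. We also give an adaptive single-copy estimator that, with constant multiplicative bias, attains ridge $\lambda\in[1,c]$ from an optimal $O(c^2/\lambda^2)$ samples. At a small constant ridge it uses $O(c^2)$ samples, whereas learning a spectral approximation of the metric from single copies requires $\Omega(c^3)$.

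## I. Introduction

Variational quantum algorithms train a parameterized quantum circuit (PQC) through repeated measurements and classical updates. Quantum natural gradient descent [1] preconditions these updates with a metric on the space of quantum states. When the inputs are unknown quantum data, this metric must be estimated from samples that cannot be copied.

Sohail, Heidari and Pradhan [2] introduced the ensemble quantum Fisher information metric (E-QFIM) for this setting. It is the covariance matrix $\mathcal F$ of the $c$ generators of the circuit. Their optimizer, 2-QNSCD, forms an unbiased estimate of $\mathcal F$ from four samples. A regularization constant $\beta>1/2$ makes the block used in each update positive definite.

This regularization is expensive. The convergence theorem of [2] assumes a gradient dominance inequality for the matrix $\mathcal F+2\beta(c-1)I$. Since $\|\mathcal F\|\le c/4$, this matrix is within a factor $3/2$ of a multiple of the identity, so the assumption is essentially Euclidean. The authors note this limitation and suggest that more samples per update should relax it [2, Remark 1].

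Three questions follow. (i) Is regularization of order $c$ caused by the sparsity of their estimator, or does every four-sample estimator need it? (ii) How fast can it decrease with the number of samples? (iii) Which measurements achieve that decrease? For commuting generators these questions do not arise, because the ordinary sample covariance is already positive and unbiased.

In this work, we determine the least worst-case regularization up to universal constants. Earlier work on metric estimation gives upper bounds for particular estimators [2–4], and we know of no previous quantitative lower bound on the regularization. Supplementary Note 1 discusses related results and the sources of our techniques.

We first give an informal overview, then the formal statements (Theorems 1–5). Proofs appear in the supplementary notes. We write $[c]=\{1,\dots,c\}$, $\mathbf e_i$ for standard basis vectors, $\|\cdot\|$ for Euclidean and spectral norms, and $\preceq$ for the semidefinite order.

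## II. Results

**Overview of the results.** Define
$$\Lambda(c,N):=\min\{c/\sqrt N,\ c^2/N\}.$$

- **Optimal ridge.** The least $\lambda$ for which $\mathcal F+\lambda I$ has a positive unbiased $N$-sample estimator is $\Theta(\Lambda(c,N))$, in the worst case over generators and with collective measurements allowed (Theorems 1 and 2). Thus the estimator of [2] has the optimal order for four samples, and a constant ridge costs $\Theta(c^2)$ samples.

- **Pairwise measurements.** With the measurements of [2] and exact unbiasedness, the worst-case ridge stays at $(c-1)/2$ for every fixed sample size $N\ge4$ (Theorem 3).

- **Sampling versus learning.** If constant multiplicative bias is allowed, single-copy measurements achieve the optimal sample complexity for ridges between $1$ and $c$ (Theorem 4). At a small constant ridge, learning the metric from single copies can cost a factor $\Omega(c)$ more (Theorem 5).

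**Estimation model.** Fix the parameters $\boldsymbol\theta$ of a PQC $U$ made of Pauli rotations and fixed gates. Its generators $\Upsilon_j=iU^\dagger\partial_jU$ are Hermitian and satisfy $\Upsilon_j^2=I/4$. We call any $c$ such operators on a finite-dimensional space a *family of generators*, and set $A_j=2\Upsilon_j$. For an input state $\rho$, the E-QFIM is
$$\mathcal F(\rho)_{ij}=\tfrac12\operatorname{Tr}(\rho\{\Upsilon_i,\Upsilon_j\})-\operatorname{Tr}(\rho\Upsilon_i)\operatorname{Tr}(\rho\Upsilon_j).\tag{1}$$
It is positive semidefinite, has trace at most $c/4$, and equals the Fubini–Study metric for pure inputs. If the $A_j$ are Pauli strings, we speak of *Pauli generators*. These arise from $\prod_je^{-i\theta_jA_j/2}$ at $\boldsymbol\theta=0$.

The learner knows the generators and receives $\rho^{\otimes N}$, with $N$ fixed in advance. Labels can be taken constant in all our lower bounds.

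**Definition 1.** A *positive estimator* is a measurement on $\rho^{\otimes N}$ whose outcome is a real symmetric $c\times c$ matrix $\mathbf M\succeq0$. It has *ridge* $\lambda\ge0$ if
$$\mathbb E_\rho[\mathbf M]=\mathcal F(\rho)+\lambda I\quad\text{for every }\rho.\tag{2}$$
For $K\ge1$, it is *$(K,\lambda)$-faithful* at $\rho$ if
$$\mathcal F(\rho)\preceq\mathbb E_\rho[\mathbf M]\preceq K\mathcal F(\rho)+\lambda I.\tag{3}$$
Let $\lambda^*(c,N)$ be the supremum, over families of $c$ generators, of the infimum of achievable ridges.

Condition (2) says that $\mathbf M-\lambda I$ is unbiased and never has an eigenvalue below $-\lambda$. Condition (3) is weaker, and our main lower bound needs only (3).

**Lower bound on the ridge.** The obstruction is that $\mathcal F(\rho)$ can have a null direction which the measurement cannot locate exactly. One qubit already shows this.

**Example.** Let $c=3q$, and take $q$ copies each of $X/2$, $Y/2$ and $Z/2$. Let $\mathbf v_1,\mathbf v_2,\mathbf v_3$ be the indicator vectors of the three groups, divided by $q$. For a pure state with Bloch vector $\mathbf r$, the vector $\mathbf w=\sum_lr_l\mathbf v_l$ lies in the kernel of $\mathcal F$.

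Draw $\mathbf r$ uniformly. For a unit vector $\mathbf u$, averaging over rotations about $\mathbf u$ shows that the posterior of $(1+\mathbf u\cdot\mathbf r)/2$ is a mixture of laws $\mathrm{Beta}(a+1,N-a+1)$. Under each of these,
$$\mathbb E(\mathbf u\cdot\mathbf r)^2=1-\frac{4(a+1)(N-a+1)}{(N+2)(N+3)}\ge\frac1{N+3}.$$
Positivity and (2) therefore give
$$\frac\lambda q=\mathbb E[\mathbf w^{\mathsf T}\mathbf M\mathbf w]\ge\frac{\sum_l\mathbb E[\mathbf v_l^{\mathsf T}\mathbf M\mathbf v_l]}{N+3}=\frac{1/2+3\lambda/q}{N+3}.$$
Hence $\lambda\ge c/(6N)$.

To obtain the sharp rate, we let the null direction depend on many unknown qubits. For $\boldsymbol\alpha\in\mathbb C^k\cong\mathbb R^{2k}$, put
$$|\psi_{\boldsymbol\alpha}\rangle=\bigotimes_{j=1}^k\frac{|0\rangle+\alpha_j|1\rangle}{\sqrt{1+|\alpha_j|^2}},\qquad O_{\boldsymbol\alpha}=Z^{\otimes k}+2\sum_{j=1}^k(\operatorname{Re}\alpha_j\,X_j+\operatorname{Im}\alpha_j\,Y_j).$$

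**Lemma 1 (Almost null direction).** The variance of $O_{\boldsymbol\alpha}$ in $\psi_{\boldsymbol\alpha}$ is at most $20\|\boldsymbol\alpha\|^4$.

**Lemma 2 (Posterior uncertainty).** Give $\boldsymbol\alpha$ the prior density proportional to $e^{-N\|\boldsymbol\alpha\|^2}$, and perform any measurement on $\psi_{\boldsymbol\alpha}^{\otimes N}$. For almost every outcome, the posterior covariance of $\boldsymbol\alpha\in\mathbb R^{2k}$ is at least $I/(8N)$.

A bound on the average estimation error would not suffice here, because an estimator could assign very large matrices to rare, informative outcomes. Lemma 2 applies to those outcomes too. Both lemmas are proved in Supplementary Note 2.

**Theorem 1 (Lower bound).** There is a universal $\gamma>0$ with the following property. For all $c\ge3$, $N\ge1$ and $K\ge1$, there is a family of $c$ Pauli generators for which every $N$-sample positive estimator that is $(K,\lambda)$-faithful at all pure product states satisfies
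$$\lambda\ge\gamma\,\Lambda(c,N+K^2).$$
If $8$ divides $c$, the family can be taken from a four-layer PQC on $c/4$ qubits in the architecture of [2], with Clifford fixed gates, at $\boldsymbol\theta=0$.

The proof is in Supplementary Note 3. It assumes nothing about the sparsity or variance of the estimator.

**A matching estimator.** The construction combines two tools.

**Lemma 3 (One-copy correction).** Let $Y_{ij}=Y_{ji}$ be Hermitian operators with $\sum_j\|Y_{ij}\|\le\nu$ for every $i$. One copy of a state $\omega$ yields a bounded real matrix $\mathbf M\succeq0$ with
$$\mathbb E\,\mathbf M_{ij}=\operatorname{Tr}(\omega Y_{ij})+\nu\delta_{ij}.$$

**Lemma 4 (Gram matrices).** Let $B_1,\dots,B_k$ be operators with $\sum_aB_a^\dagger B_a\preceq\tau I$. Then $n$ copies of $\omega$ yield a bounded real matrix $\mathbf S\succeq0$ with
$$\mathbb E\,\mathbf S_{ab}=\operatorname{Re}\operatorname{Tr}(\omega B_a^\dagger B_b)+\frac{\tau(k+1)}n\,\delta_{ab}.$$

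Lemma 4 alone gives ridge $O(c^2/N)$. For smaller $N$, we apply it to about $\sqrt N$ random combinations of the generators and cancel the resulting bias exactly with Lemma 3 (see Methods).

**Theorem 2 (Optimal ridge).** For every family of $c$ generators and every $N\ge2$, some collective measurement gives a positive estimator with bounded output and ridge $O(\Lambda(c,N))$. The implied constant is universal. Consequently, for $c\ge3$ and $N\ge2$,
$$\lambda^*(c,N)=\Theta\!\left(\min\left\{\frac c{\sqrt N},\frac{c^2}N\right\}\right).$$

The proofs are in Supplementary Notes 4 and 5.

**Remark 1.** The same rate is the least worst-case bias $\|\mathbb E\mathbf M-\mathcal F\|$ of a positive estimator. Indeed, if the bias is at most $b$, then $\mathbf M+bI$ is $(1,2b)$-faithful. Clipping eigenvalues or taking a matrix absolute value therefore cannot improve the rate.

**Pairwise measurements.** Call an estimator *pairwise* if, on each sample, it measures either one $A_i$, or one $A_i$ followed by one $A_j$ on the collapsed state. The indices may be random and adaptive, and the post-processing is arbitrary. The metric estimator of [2] is pairwise.

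**Theorem 3 (Exact ridge for pairwise estimators).** For every $c\ge2$, there is a circuit on $O(\log c)$ qubits, consisting of $c$ single-qubit Pauli rotations interleaved with fixed unitaries, with the following property at $\boldsymbol\theta=0$. For every fixed $N$, each pairwise positive estimator satisfying (2) has
$$\lambda\ge\frac{c-1}2.$$
Conversely, for every family of generators, the four-sample construction of [2] attains ridge $(c-1)/2$.

The proof is in Supplementary Note 6.

**Single-copy sampling.** We now permit a small multiplicative bias and allow measurements of linear combinations of the generators.

**Theorem 4 (Sampling the metric and its inverse).** Fix any family of $c$ generators, $0<\lambda\le c$ and $0<\epsilon\le1/2$. Algorithm 2 measures
$$O\!\left(\frac{c^2}{\epsilon\lambda^2}\log\frac1\epsilon\right)$$
samples, adaptively and one at a time. For every $\rho$, with $\mathbf H=\mathcal F(\rho)+\lambda I$, its outputs $\mathbf y,\mathbf z\in\mathbb R^c$ satisfy
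$$(1-\epsilon)\mathbf H^{-1}\preceq\mathbb E[\mathbf y\mathbf y^{\mathsf T}]\preceq(1+\epsilon)\mathbf H^{-1},\qquad(1-\epsilon)\mathbf H\preceq\mathbb E[\mathbf z\mathbf z^{\mathsf T}]\preceq(1+\epsilon)\mathbf H.$$

For $\epsilon=1/3$, the rank-one estimator $\frac32\mathbf z\mathbf z^{\mathsf T}$ is $(2,2\lambda)$-faithful and uses $O(c^2/\lambda^2)$ samples. By Theorem 1, this is optimal for $1\le\lambda\le c$, even among collective measurements.

The vector $\mathbf y$ provides a preconditioner directly. If $\mathbf g$ is an unbiased gradient estimate from fresh samples, the mean of $\mathbf y\mathbf y^{\mathsf T}\mathbf g$ is the gradient multiplied by a $(1\pm\epsilon)$-approximation of $\mathbf H^{-1}$.

These guarantees concern expectations. Requiring a single output to be accurate is more expensive.

**Theorem 5 (Single-copy learning).** For every $c\ge2$, there is a family of $c$ Pauli generators with the following property. Let $0<\lambda\le1/200$. Suppose an adaptive single-copy protocol outputs, for every $\rho$, a matrix satisfying $\mathcal F\preceq\mathbf M\preceq2\mathcal F+\lambda I$ with probability at least $2/3$. Then it uses $\Omega(c^3/\lambda)$ samples.

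Theorems 4 and 5 are proved in Supplementary Notes 7 and 8.

## III. Discussion

The ridge of order $c$ in 2-QNSCD is unavoidable for any positive estimator with a constant sample budget and constant multiplicative bias. Reducing it by a factor $r\le c$ takes $\Theta(r^2)$ samples. If exact unbiasedness and a fixed sample size are retained, it also takes measurements beyond the pairwise ones.

Our results have three limitations. First, they concern estimation of the metric and do not bound the total cost of training. Second, the lower bounds are worst-case statements, and Theorems 1 and 5 use generators that act identically on the data. Particular circuits may admit much smaller ridges. Third, we count samples only and make no claim about gate complexity.

Two questions remain open: the optimal single-copy rate as $\lambda\to0$, and whether single-copy measurements can achieve ridge $O(c/\sqrt N)$ with exact unbiasedness.

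## IV. Methods

**The exactly unbiased estimator.** Group the samples into pairs $\omega=\rho\otimes\rho$, and define
$$D_i=\frac{\Upsilon_i\otimes I-I\otimes\Upsilon_i}{\sqrt2},\qquad Y_{ij}=\tfrac12\{D_i,D_j\}.$$
Then $\|D_i\|\le1$ and $\operatorname{Tr}(\omega Y_{ij})=\mathcal F(\rho)_{ij}$.

For a uniformly random sign matrix $\mathbf R\in\{\pm1\}^{k\times c}$, put
$$G_a=\sum_iR_{ai}D_i,\qquad T=\sum_aG_a^2,\qquad L_i=\sum_aR_{ai}G_a.$$
The norm of $T$ can be of order $c^2k$, which is too large for Lemma 4. We therefore introduce the smooth cutoff
$$P=f\!\left(\frac T{32c}\right),\qquad f(x)=e^{-x}\sum_{l<k}\frac{x^l}{l!}.$$
Finally, define the operators
$$\widetilde Y_{ij}=\frac{\mathbb E_{\mathbf R}\big[P\{L_i,L_j\}P\big]}{2k(k+1)}.\tag{4}$$
They depend only on the generators and on $k$, so the learner knows them.

**Algorithm 1: Sketch and correct** ($N\ge4$).

1. Set $n=\lfloor N/2\rfloor-1$ and $k=\lceil\sqrt n\rceil$. Draw $\mathbf R$.
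2. Apply Lemma 4 to $n$ copies of $\omega$, with $B_a=G_aP$ and $\tau=32ck$, to obtain $\mathbf S$.
3. Apply Lemma 3 to one more copy, with the operators $Y_{ij}-\widetilde Y_{ij}$ and $\nu=1537c/(k+1)$, to obtain $\mathbf M'$.
4. Return $\mathbf R^{\mathsf T}\mathbf S\mathbf R/(k(k+1))+\mathbf M'$.

**The single-copy sampler.** Given $\mathbf y\in\mathbb R^c$, let $\Upsilon_{\mathbf y}=\sum_jy_j\Upsilon_j$ and choose $i\in[c]$ uniformly. On one sample, measure $\Upsilon_i$ and then $\Upsilon_{\mathbf y}$, obtaining $u\in\{\pm\frac12\}$ and $a$. On a second sample, measure $\Upsilon_{\mathbf y}$, obtaining $b$. Set
$$\boldsymbol\xi(\mathbf y)=c\,u(a-b)\,\mathbf e_i.\tag{5}$$
This is a noisy evaluation of $\mathcal F\mathbf y$. Every call below uses fresh samples.

**Algorithm 2: Langevin sampler.**

1. Set $h=\epsilon\lambda/(4c^2)$, $t_*=\lceil\ln(1/\epsilon)/(2h\lambda)\rceil$, $n=\lceil c^2/(\epsilon\lambda^2)\rceil$ and $\mathbf y_0=0$.
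2. For $0\le t<t_*$, draw an independent $\boldsymbol\zeta_t\sim\mathcal N(0,I)$ and set
$$\mathbf y_{t+1}=(1-h\lambda)\mathbf y_t-h\,\boldsymbol\xi(\mathbf y_t)+\sqrt{2h}\,\boldsymbol\zeta_t.$$
3. Return $\mathbf y=\mathbf y_{t_*}$ and $\mathbf z=\lambda\mathbf y+\frac1n\sum_{l=1}^n\boldsymbol\xi^{(l)}(\mathbf y)$.

# Supplementary Material

## 1. Background and Related Work

The closest work is [2], which supplies the metric, the sampling model and an estimator with ridge $\Theta(c)$. Gacon et al. [3] also estimate the metric at constant cost and then regularize it. Van Straaten and Koczor [4] bound the measurement cost of regularized natural gradient steps from above. For classical data at constant damping, the damped natural gradient can be estimated from $O(c\log c)$ samples when the gradient is supplied [5].

It is known that an unbiased estimator of a quantum state cannot always return a physical state [6]. Jacob and Thiery [7] study nonnegative unbiased estimation in the classical setting. Our problem concerns the covariance of specified observables, and its answer is independent of the Hilbert space dimension.

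Lemma 4 is a reduction to the state estimator of [8], which combines random purification [9, 10] with Hayashi's measurement [11, 12]. The refined estimator in [8] already exhibits the two scales $n^{-1/2}$ and $k/n$, through the mean of a random quantity. Condition (2) requires a deterministic, state-independent shift, which we obtain by sketching and exact correction.

Lemma 2 is related to Carlen's identities for the Fisher information of coherent-state transforms [13]. The sequential measurement in (5) is that of [2, Lemma 2]; see also [14]. Algorithm 2 is an instance of stochastic gradient Langevin dynamics [15]. The comparison of operator and scalar moments in Note 5 is familiar from noncommutative Khintchine inequalities. Note 8 combines a single-copy likelihood bound in the spirit of [16] with Assouad's method [17].

## 2. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $O_{\boldsymbol\alpha}=\Pi+2S$ with $\Pi=Z^{\otimes k}$. Put $a=\|\boldsymbol\alpha\|^2$, $b=\langle\Pi\rangle$ and
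$$s=\langle S\rangle=\sum_j\frac{2|\alpha_j|^2}{1+|\alpha_j|^2}.$$
Then $s\ge0$ and $2a-2a^2\le s\le2a$. Because the state is a product, $\operatorname{Var}S\le a$. Odd parity requires at least one qubit to be $1$, so a union bound gives $b\ge1-s$.

The operators $\Pi$ and $S$ anticommute, so their covariance is $-bs$. Using $1-b^2\le2(1-b)$, we obtain
$$\operatorname{Var}O_{\boldsymbol\alpha}=1-b^2+4\operatorname{Var}S-4bs\le2s+4a-4(1-s)s=4a-2s+4s^2\le20a^2.\qquad\square$$

*Proof of Lemma 2.* A finite-dimensional POVM has a positive operator density with respect to its trace measure. For almost every outcome, the posterior density therefore has the form
$$p(\boldsymbol\alpha)\propto Q(\boldsymbol\alpha)\,e^{-N\|\boldsymbol\alpha\|^2}\prod_j(1+|\alpha_j|^2)^{-N},\qquad Q=\sum_r|P_r|^2,$$
where the $P_r$ are holomorphic polynomials, not all zero. Thus $p$ is smooth and positive almost everywhere, and it decays at a Gaussian rate together with its derivatives.

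Fix a unit vector $\mathbf u\in\mathbb C^k$ and write $\boldsymbol\alpha=\zeta\mathbf u+\boldsymbol\alpha^\perp$, with $\zeta=x+iy$. Let $\nabla$ and $\Delta=4\partial_\zeta\partial_{\bar\zeta}$ act on $(x,y)$ only. Where $Q>0$, the Cauchy–Schwarz inequality gives
$$\Delta\log Q=\frac4{Q^2}\Big(Q\sum_r|\partial_\zeta P_r|^2-\Big|\sum_r\overline{P_r}\,\partial_\zeta P_r\Big|^2\Big)\ge0.$$
Also $\Delta\|\boldsymbol\alpha\|^2=4$ and $\Delta\log(1+|\alpha_j|^2)\le4|u_j|^2$. Hence $\Delta\log p\ge-8N$, that is,
$$\frac{\|\nabla p\|^2}p\le\Delta p+8Np.$$
Integrating over $\mathbb C^k$ gives $\int\|\nabla p\|^2/p\le8N$. For every real $t$, integration by parts and Cauchy–Schwarz now yield
$$1=-\int(x-t)\,\partial_xp\le\Big(8N\int(x-t)^2p\Big)^{1/2}.$$
So $\operatorname{Var}_p(x)\ge1/(8N)$. Every real linear functional of norm one equals $x$ for some choice of $\mathbf u$. $\square$

## 3. Proof of Theorem 1

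An estimator may ignore samples, so we can replace $N$ by $\max\{N,\lceil(160K)^2\rceil\}=O(N+K^2)$. It then suffices to prove $\lambda=\Omega(\Lambda(c,N))$ when $\sqrt N\ge160K$.

**The generators.** Set
$$q=\lfloor c/3\rfloor,\qquad k=\min\{q,\lfloor\sqrt N\rfloor\},\qquad m=\lfloor q/k\rfloor\ge\frac q{2k}.$$
On $k$ qubits, let the $A_i$ include $q$ copies of $Z^{\otimes k}$ and $m$ copies of each $X_j$ and each $Y_j$. This uses at most $3q\le c$ generators. Choose the others to be arbitrary Pauli strings.

Let $\mathbf v_0$ be the indicator of the parity group divided by $q$. Let $\mathbf v_1,\dots,\mathbf v_{2k}$ be the indicators of the $X_j$ and $Y_j$ groups divided by $m$. List the corresponding real and imaginary parts of $\boldsymbol\alpha$ as $x_1,\dots,x_{2k}$, and put
$$\mathbf w=\mathbf v_0+2\sum_{l=1}^{2k}x_l\mathbf v_l.$$
Then $\sum_iw_iA_i=O_{\boldsymbol\alpha}$ and $\|\mathbf w\|^2=1/q+4\|\boldsymbol\alpha\|^2/m$. Draw $\boldsymbol\alpha$ from the prior of Lemma 2 and run the estimator on $\psi_{\boldsymbol\alpha}$. We bound $\mathbb E[\mathbf w^{\mathsf T}\mathbf M\mathbf w]$ in two ways.

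**Conditioning on the outcome.** By Lemma 2, the posterior second moment of $\mathbf w$ dominates $\frac1{2N}\sum_{l\ge1}\mathbf v_l\mathbf v_l^{\mathsf T}$. Hence
$$\mathbb E[\mathbf w^{\mathsf T}\mathbf M\mathbf w]\overset{(a)}\ge\frac1{2N}\sum_{l\ge1}\mathbb E[\mathbf v_l^{\mathsf T}\mathbf M\mathbf v_l]\overset{(b)}\ge\frac1{8N}\sum_j\mathbb E[\operatorname{Var}X_j+\operatorname{Var}Y_j]\overset{(c)}\ge\frac k{8N}.\tag{A.1}$$
Here (a) uses $\mathbf M\succeq0$, (b) uses the left inequality of (3), and (c) uses $\langle X_j\rangle^2+\langle Y_j\rangle^2\le1$.

**Conditioning on the state.** Lemma 1 gives $\mathbf w^{\mathsf T}\mathcal F\mathbf w\le5\|\boldsymbol\alpha\|^4$. Under the prior, $\mathbb E\|\boldsymbol\alpha\|^2=k/N$ and $\mathbb E\|\boldsymbol\alpha\|^4=k(k+1)/N^2$. The right inequality of (3) yields
$$\mathbb E[\mathbf w^{\mathsf T}\mathbf M\mathbf w]\le\frac{5Kk(k+1)}{N^2}+\frac\lambda q\Big(1+\frac{8k^2}N\Big)\le\frac k{16N}+\frac{9\lambda}q,\tag{A.2}$$
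where we used $k+1\le2\sqrt N$, $\sqrt N\ge160K$ and $k^2\le N$.

Comparing (A.1) with (A.2) gives
$$\lambda\ge\frac{qk}{144N}\ge\frac{\Lambda(q,N)}{288}.$$
Since $q\ge c/8$, the first claim follows.

**Four layers.** The architecture of [2] is $U=V_LU_L\cdots V_1U_1$, where $U_l$ rotates each qubit and $V_l$ is fixed. For $c=8q$, take $L=4$, with $q$ data qubits, $q$ ancillas and $Z$ rotations throughout. Define $k$ and $m$ from this $q$ as before.

For a data Pauli string $W$ and an ancilla $t$, the Clifford gate
$$\tfrac12(I+W)+\tfrac12(I-W)X_t$$
conjugates $Z_t$ to $WZ_t$. Let $C_X$ be a product of such gates assigning $m$ distinct ancillas to each of $X_1,\dots,X_k$. Define $C_Y$ in the same way, and let $C_Z$ assign all $q$ ancillas to $Z^{\otimes k}$. The gates within each product commute. Choose
$$V_1=C_X,\qquad V_2=C_YC_X^\dagger,\qquad V_3=C_ZC_Y^\dagger,\qquad V_4=I.$$
At $\boldsymbol\theta=0$, layers 2, 3 and 4 contain all the required generators, each multiplied by an ancilla operator $Z_t$. On the product inputs $\psi_{\boldsymbol\alpha}\otimes|0\cdots0\rangle$, these factors equal $1$, so the same argument applies. This completes the proof of Theorem 1.

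## 4. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $y_{ij}=\|Y_{ij}\|$. Choose uniformly one of the $p=c(c+1)/2$ pairs $i\le j$. If $y_{ij}=0$, form the zero matrix. Otherwise, measure the POVM $(I\pm Y_{ij}/y_{ij})/2$ to obtain $s\in\{\pm1\}$, and form
$$p\,y_{ij}(\mathbf e_i+s\mathbf e_j)(\mathbf e_i+s\mathbf e_j)^{\mathsf T}\quad\text{if }i<j,\qquad p\,y_{ii}(1+s)\mathbf e_i\mathbf e_i^{\mathsf T}\quad\text{if }i=j.$$
This matrix is positive semidefinite, and its mean has entries $\operatorname{Tr}(\omega Y_{ij})+\delta_{ij}\sum_ly_{il}$. Add the diagonal matrix with nonnegative entries $\nu-\sum_ly_{il}$. $\square$

*Proof of Lemma 4.* We use two known facts.

- For all $r$ and $n$, there is a channel that maps $\sigma^{\otimes n}$, for every state $\sigma$ on $\mathbb C^r$, to the average of $|\psi\rangle\langle\psi|^{\otimes n}$ over uniformly random purifications $\psi\in\mathbb C^r\otimes\mathbb C^r$ of $\sigma$ ([9]; see [8, Theorem 1.1] or [10, Lemma 1]).
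- On $n$ copies of a pure state $\psi\in\mathbb C^d$, the POVM $\binom{n+d-1}n|v\rangle\langle v|^{\otimes n}dv$ has an outcome satisfying $\mathbb E|v\rangle\langle v|=(n|\psi\rangle\langle\psi|+I)/(n+d)$ [11, 12].

Set $r=k+1$. Apply to each copy of $\omega$ the isometry
$$\tau^{-1/2}\sum_{a=1}^k|a\rangle\otimes B_a+|r\rangle\otimes\Big(I-\tau^{-1}\sum_aB_a^\dagger B_a\Big)^{1/2},$$
and keep the first register. Its state $\sigma$ has entries $\sigma_{ab}=\operatorname{Tr}(\omega B_b^\dagger B_a)/\tau$ for $a,b\le k$.

Apply the channel and then the POVM. The bounded positive matrix $\frac{\tau(n+r^2)}n\operatorname{Tr}_2|v\rangle\langle v|$ has mean $\tau\sigma+(\tau r/n)I$. Let $\mathbf S$ be the entrywise real part of its leading $k\times k$ block. Taking a principal block and taking the real part both preserve positivity. $\square$

## 5. Proof of Theorem 2

Lemma 4 with $B_i=D_i$ and $\tau=c$ gives ridge $c(c+1)/\lfloor N/2\rfloor=O(c^2/N)$. For $N\in\{2,3\}$, Lemma 3 applied to the $Y_{ij}$ gives ridge $c$. It remains to show that Algorithm 1 is well defined and has ridge $O(c/\sqrt N)$.

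**The sketch.** The function $f$ is the tail probability of a Gamma variable with mean $k$. Thus $0\le f\le1$ on $[0,\infty)$, and $xf(x)\le k$ by Markov's inequality. It follows that
$$\sum_aB_a^\dagger B_a=PTP\preceq32ck\,I,$$
as step 2 requires. Since $\mathbb E[\mathbf R^{\mathsf T}\mathbf R]=kI$, Lemma 4 and (4) give
$$\frac{\mathbb E(\mathbf R^{\mathsf T}\mathbf S\mathbf R)_{ij}}{k(k+1)}=\operatorname{Tr}(\omega\widetilde Y_{ij})+\frac{32ck}n\,\delta_{ij}.\tag{A.3}$$

**Bias without the cutoff.** Let $Y^0_{ij}$ be (4) with $P$ replaced by $I$. With $\mathbf W=\mathbf R^{\mathsf T}\mathbf R$, we have $L_i=\sum_lW_{il}D_l$ and
$$\mathbb E[W_{il}W_{jm}]=k^2\delta_{il}\delta_{jm}+k\big(\delta_{ij}\delta_{lm}+\delta_{im}\delta_{jl}-2\cdot\mathbf 1_{\{i=j=l=m\}}\big).$$
Consequently,
$$Y^0_{ij}=Y_{ij}+\frac{\delta_{ij}}{k+1}\Big(\sum_{l\ne i}D_l^2-D_i^2\Big),\qquad\sum_j\|Y^0_{ij}-Y_{ij}\|\le\frac c{k+1}.\tag{A.4}$$

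**Bias from the cutoff.** Define scalars by replacing every $D_i$ with $1$:
$$s_a=\sum_iR_{ai},\qquad t=\sum_as_a^2,\qquad\ell_i=\sum_aR_{ai}s_a.$$
For integers $p,r\ge0$, expand $T^pL_iL_jT^r$ as a sum of monomials in the signs multiplied by words in the $D_l$. Each monomial has mean $0$ or $1$, and each word has norm at most $1$. Therefore
$$\big\|\mathbb E[T^pL_iL_jT^r]\big\|\le\mathbb E[t^{p+r}\ell_i\ell_j].\tag{A.5}$$

The identity
$$1-f(x)=\frac1{(k-1)!}\int_0^xu^{k-1}e^{-u}\,du$$
shows that the Taylor coefficients of $f-1$ are bounded in absolute value by those of $g(x)=x^ke^x/k!$. Expand both copies of $P$ in (4) and apply (A.5) term by term. The series converge absolutely because $f$ and $g$ are entire. With $v=t/c$ and $\phi(v)=2g(v/32)+g(v/32)^2$, we obtain
$$\|\widetilde Y_{ij}-Y^0_{ij}\|\le\frac{\mathbb E[\ell_i\ell_j\,\phi(v)]}{k(k+1)}.$$
Now $\sum_j\ell_j=t$. By symmetry among the columns of $\mathbf R$, the sum of the right side over $j$ does not depend on $i$. Averaging over $i$ gives
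$$\sum_j\|\widetilde Y_{ij}-Y^0_{ij}\|\le\frac{c\;\mathbb E[v^2\phi(v)]}{k(k+1)}.\tag{A.6}$$

Since $(v/16)^k/k!\le e^{v/16}$, we have $g(v/32)\le2^{-k}e^{3v/32}$. Together with $v^2\le512e^{v/16}$, this yields
$$v^2\phi(v)\le1536\cdot2^{-k}e^{v/4}.$$
For an independent standard Gaussian $z$,
$$\mathbb E\,e^{s_a^2/(4c)}=\mathbb E\,e^{zs_a/\sqrt{2c}}\le\mathbb E\,e^{z^2/4}=\sqrt2.$$
The rows of $\mathbf R$ are independent, so $\mathbb Ee^{v/4}\le2^{k/2}$. Hence (A.6) is at most $1536c/(k+1)$.

**Exact correction.** Combining this with (A.4) gives $\sum_j\|Y_{ij}-\widetilde Y_{ij}\|\le\nu$, so step 3 is valid. By (A.3) and Lemma 3, the terms involving $\widetilde Y_{ij}$ cancel. The output is bounded and positive semidefinite, and its mean is exactly
$$\mathcal F(\rho)+\Big(\frac{32ck}n+\frac{1537c}{k+1}\Big)I.$$
For $k=\lceil\sqrt n\rceil$, the ridge is $O(c/\sqrt N)$. The matching lower bound is Theorem 1 with $K=1$. This completes the proof of Theorem 2.

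## 6. Proof of Theorem 3

**The generators.** Take a basis indexed by the words over $[c]$ of length at most three with no equal adjacent letters. Let $A_i$ delete a leading $i$ when there is one. Otherwise, let it prepend $i$ to words of length at most two and fix words of length three. Each $A_i$ is a Hermitian involution. The operators
$$I,\qquad A_i,\qquad\{A_i,A_j\}\ (i<j),\qquad A_iA_jA_i\ (i\ne j)$$
are linearly independent, because their images of the empty word are.

Append diagonal signs to make every $A_i$ traceless in a common dimension $2^d=O(c^3)$. Each $A_i$ is then unitarily conjugate to a single-qubit $Z$. So $\prod_je^{-i\theta_jA_j/2}$ is a circuit of the stated form.

**A formal input.** By linear independence, there is a Hermitian matrix $\varrho$, which need not be positive, with
$$\operatorname{Tr}\varrho=1,\qquad\operatorname{Tr}(\varrho A_i)=1,\qquad\operatorname{Tr}(\varrho\{A_i,A_j\})=-2,\qquad\operatorname{Tr}(\varrho A_iA_jA_i)=-3$$
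for all $i\ne j$. When $A_i$ and then $A_j$ are measured, the outcome $(u,w)\in\{\pm1\}^2$ has effect
$$E_{u,w}=\tfrac14(I+uA_i)+\tfrac w8\big(A_j+u\{A_i,A_j\}+A_iA_jA_i\big).$$
For $i\ne j$, this gives $\operatorname{Tr}(\varrho E_{u,w})=(1+u)(1-w)/4\ge0$. Measuring $A_i$ alone gives the weight $(1+u)/2\ge0$, and repeating it only repeats the outcome. Thus $\varrho$ assigns a nonnegative weight to every transcript of a pairwise estimator.

**Polynomial continuation.** Write the mean of the estimator as $\int\mathbf M\operatorname{Tr}(\rho^{\otimes N}dE)$, where the integral is over seeds and transcripts. It is finite at the maximally mixed state, so it defines a polynomial in $\rho$.

By (2), this polynomial equals $\mathcal F(\rho)+\lambda I$ on a relatively open set of trace-one Hermitian matrices. The identity therefore holds at $\varrho$ as well. There the integral is a nonnegative combination of positive semidefinite matrices, so $\mathcal F(\varrho)+\lambda I\succeq0$.

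By (1), $\mathcal F(\varrho)$ has diagonal entries $0$ and off-diagonal entries $-1/2$. Its eigenvalue on the all-ones vector is $-(c-1)/2$, which proves the lower bound.

**Attainment.** We recall the construction of [2] with $\beta=1/2$. Choose a pair $i<j$ uniformly. On two samples, measure $A_j$ to obtain $v_1,v_2$. On two more, measure $A_i$ and then $A_j$ to obtain $(u_1,w_1)$ and $(u_2,w_2)$. Put
$$z=\frac{u_1w_1+u_2w_2}8-\frac{(u_1+u_2)(v_1+v_2)}{16}.$$
Output the matrix whose only nonzero block, in rows and columns $i,j$, is
$$\binom c2\begin{pmatrix}\frac12+\frac{1-u_1u_2}{4(c-1)}&z\\ z&\frac12+\frac{1-v_1v_2}{4(c-1)}\end{pmatrix}.$$
It is positive semidefinite because $|z|\le1/2$.

Given the pair, $z$, $(1-u_1u_2)/4$ and $(1-v_1v_2)/4$ have means $\mathcal F_{ij}$, $\mathcal F_{ii}$ and $\mathcal F_{jj}$. Each index belongs to $c-1$ pairs, so the output has mean $\mathcal F+\frac{c-1}2I$. This completes the proof of Theorem 3.

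## 7. Proof of Theorem 4

**Moments of the noisy product.** The projectors $\Pi_\pm=(I\pm A_i)/2$ satisfy $\Pi_+\rho\Pi_+-\Pi_-\rho\Pi_-=\{\Upsilon_i,\rho\}$. Given $i$ and $\mathbf y$, the outcomes in (5) therefore obey
$$\mathbb E[ua]=\tfrac12\operatorname{Tr}(\rho\{\Upsilon_i,\Upsilon_{\mathbf y}\}),\qquad\mathbb E[ub]=\operatorname{Tr}(\rho\Upsilon_i)\operatorname{Tr}(\rho\Upsilon_{\mathbf y}).$$
Hence $\mathbb E[\boldsymbol\xi\mid\mathbf y]=\mathcal F\mathbf y$.

For any fixed state $\sigma$, the map $\mathbf y\mapsto\operatorname{Tr}(\sigma\Upsilon_{\mathbf y}^2)$ is a positive semidefinite quadratic form of trace $c/4$. Apply this to $\sigma=\rho$ and to $\sigma=\sum_\pm\Pi_\pm\rho\Pi_\pm$, neither of which depends on $\mathbf y$. If $\mathbb E[\mathbf y\mathbf y^{\mathsf T}]\preceq(2/\lambda)I$, then $\mathbb E[a^2\mid i]$ and $\mathbb E[b^2\mid i]$ are at most $c/(2\lambda)$. In that case,
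$$\mathbb E[\boldsymbol\xi\boldsymbol\xi^{\mathsf T}]=\frac c4\operatorname{diag}\big(\mathbb E[(a-b)^2\mid i]\big)_{i\in[c]}\preceq\frac{c^2}{2\lambda}I.\tag{A.7}$$

**The inverse metric.** Set $\mathbf J=I-h\mathbf H$, $\boldsymbol\Sigma_t=\mathbb E[\mathbf y_t\mathbf y_t^{\mathsf T}]$ and $\mathbf C_t=\mathbb E\operatorname{Cov}(\boldsymbol\xi(\mathbf y_t)\mid\mathbf y_t)$. Since $\|\mathbf H\|\le5c/4$ and $\lambda\le c$, we have $h\|\mathbf H\|\le5\epsilon/16$. In particular, $0\preceq\mathbf J\preceq(1-h\lambda)I$. The update gives
$$\boldsymbol\Sigma_{t+1}=\mathbf J\boldsymbol\Sigma_t\mathbf J+2hI+h^2\mathbf C_t.\tag{A.8}$$

If $\boldsymbol\Sigma_t\preceq(2/\lambda)I$, then (A.7) implies $0\preceq h^2\mathbf C_t\preceq(h\epsilon/8)I$. Hence
$$\|\boldsymbol\Sigma_{t+1}\|\le\frac2\lambda\Big(1-\frac32h\lambda\Big)+2h+\frac{h\epsilon}8\le\frac2\lambda.$$
By induction, these bounds hold for all $t$.

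Unrolling (A.8) gives $\mathbf S\preceq\boldsymbol\Sigma_{t_*}\preceq(1+\epsilon/16)\mathbf S$, where
$$\mathbf S=2h\sum_{t<t_*}\mathbf J^{2t}=\mathbf H^{-1}(I-h\mathbf H/2)^{-1}(I-\mathbf J^{2t_*}).$$
The choice of $t_*$ ensures $\mathbf J^{2t_*}\preceq\epsilon I$. Also $(1+\epsilon/16)/(1-5\epsilon/32)\le1+\epsilon/2$. Therefore
$$(1-\epsilon)\mathbf H^{-1}\preceq\boldsymbol\Sigma_{t_*}\preceq(1+\epsilon/2)\mathbf H^{-1}.\tag{A.9}$$

**The metric.** The final $n$ calls are independent given $\mathbf y$, so
$$\mathbb E[\mathbf z\mathbf z^{\mathsf T}]=\mathbf H\boldsymbol\Sigma_{t_*}\mathbf H+\mathbf C_{t_*}/n.$$
By (A.7), the last term lies between $0$ and $(\epsilon\lambda/2)I\preceq(\epsilon/2)\mathbf H$. The claim for $\mathbf z$ now follows from (A.9). The algorithm uses $2(t_*+n)$ samples, which has the stated order. This completes the proof of Theorem 4.

## 8. Proof of Theorem 5

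**The instance.** Let $q=\lfloor c/2\rfloor$, and take pairwise anticommuting Pauli strings $\Gamma_0,\dots,\Gamma_q$ in dimension $D$. Let the $A_i$ include $q$ copies of $\Gamma_0$ and one copy of each other $\Gamma_j$. Put
$$b=100\lambda/q\le\tfrac12,\qquad\delta=\sqrt{b/q},\qquad\eta=b/100.$$
For $\mathbf s\in\{\pm1\}^q$, define a unit vector and a state by
$$\mathbf x^{\mathbf s}=(\sqrt{1-b},\,\delta\mathbf s),\qquad\rho_{\mathbf s}=\frac1D\Big(I+(1-\eta)\sum_{l=0}^qx^{\mathbf s}_l\Gamma_l\Big).$$

**An accurate output reveals most signs.** Let $\mathbf w^{\mathbf s}$ assign weight $\sqrt{1-b}/q$ to each of the $q$ copies of $\Gamma_0$, weight $\delta s_j$ to $\Gamma_j$, and weight zero to any remaining generator. Then $\|\mathbf w^{\mathbf s}\|^2\le1/q+b$, and
$$(\mathbf w^{\mathbf s'})^{\mathsf T}\mathcal F(\rho_{\mathbf s})\mathbf w^{\mathbf s'}=\tfrac14\big(1-(1-\eta)^2(\mathbf x^{\mathbf s}\cdot\mathbf x^{\mathbf s'})^2\big).$$
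For $\mathbf s'=\mathbf s$, this is at most $\eta/2$. At Hamming distance $r$, we have $\mathbf x^{\mathbf s}\cdot\mathbf x^{\mathbf s'}=1-2br/q\in[0,1]$, so it is at least $br/(2q)$.

Let $\hat{\mathbf s}$ minimize $(\mathbf w^{\mathbf s'})^{\mathsf T}\mathbf M\mathbf w^{\mathbf s'}$, and let $r$ be its distance from $\mathbf s$. When the protocol succeeds,
$$\frac{br}{2q}\le\eta+\lambda\Big(\frac1q+b\Big)\le\frac b{40}.$$
Hence $\mathbb E[r]\le q/20+q/3<0.4q$ for every $\mathbf s$.

**Each sample reveals little.** For a nonzero POVM effect $E$, let $u_l=\operatorname{Tr}(E\Gamma_l)/\operatorname{Tr}E$. Anticommutation gives $\|\mathbf u\|\le1$. Relative to the outcome law under $I/D$, the outcome density under $\rho_{\mathbf s}$ is
$$p_{\mathbf s}=1+(1-\eta)\,\mathbf u\cdot\mathbf x^{\mathbf s}\ge\eta+\tfrac{1-\eta}2\|\mathbf u+\mathbf x^{\mathbf s}\|^2.$$
For every $\mathbf s$, it follows that
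$$\sum_{j\ge1}u_j^2\le2\|\mathbf u+\mathbf x^{\mathbf s}\|^2+2b\le200\,p_{\mathbf s}.$$

Let $\mathbf s^j$ be $\mathbf s$ with its $j$th sign flipped. Since $|p_{\mathbf s}-p_{\mathbf s^j}|\le2\delta|u_j|$, applying the last inequality at each $\mathbf s^j$ gives
$$\sum_{j=1}^q\frac{(p_{\mathbf s}-p_{\mathbf s^j})^2}{p_{\mathbf s^j}}\le800\delta^2.$$
This holds for every single-copy measurement. Let $P_{\mathbf s}$ be the law of the full adaptive transcript on $N$ samples. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give
$$\sum_j\mathrm{KL}(P_{\mathbf s}\,\|\,P_{\mathbf s^j})\le800N\delta^2.$$

Now draw $\mathbf s$ uniformly. The two-point testing bound for each sign, followed by the inequalities of Pinsker and Jensen, gives
$$\mathbb E[r]\ge\frac12\sum_j\big(1-\mathbb E_{\mathbf s}\mathrm{TV}(P_{\mathbf s},P_{\mathbf s^j})\big)\ge\frac q2\Big(1-\sqrt{400N\delta^2/q}\Big).$$
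Since $\mathbb E[r]<0.4q$, we conclude that
$$N\ge\frac q{10^4\delta^2}=\frac{q^3}{10^6\lambda}.$$
This completes the proof of Theorem 5.
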